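\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{A Third Coordinate in the Phase Diagram of\\ Two-layer Neural Networks with Saturating Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li, Luo, Zhou and Xu~\cite{chen} drew a phase diagram in two coordinates $(\gamma,\gamma')$ for two-layer networks with smooth activations. In their condensed regime the input weights align with a single line $\R z$. We show that neither the diagram nor the direction survives when the usual output factor $1/\alpha$ is restored, and we determine what replaces them. The scale $m^{\beta}$ of the input weights, where $m$ is the width, becomes a third coordinate. For $\beta>0$, linearly independent inputs and a sigmoid whose derivative decays like $|u|^{-q}$, we find the exact phase boundary: the condensed regime is $\gamma>1-\beta$, $\gamma'<\gamma-1-(q-3)\beta/2$. We also characterize the directions of condensation. For tanh and $\beta>0$ the condensed regime is empty, for all non-parallel inputs. For tanh and $\beta=0$ we construct $d$ samples in $\R^d$ on which gradient flow reaches zero loss while the neurons condense around $2^d-2$ orientations orthogonal to $z$. At no time do fewer than $2^{d-1}-1$ lines capture the weights.
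\end{abstract}

\section{Introduction}

A wide neural network (NN) may keep its initial features or replace them, and the scales chosen at initialization decide which. When it replaces them, its input weights often concentrate on a few orientations, which is called condensation. There are two standard ways to bring this about. One makes the weights small. The other keeps the weights and divides the output by a large factor $\alpha$~\cite{lazy,geiger,atanasov}. For ReLU the two are equivalent. This allowed Luo et al.~\cite{luo} to reduce $\alpha$ and the scales of the two layers to two coordinates $(\gamma,\gamma')$, with condensed regime
\begin{equation}\label{eq:old}
\gamma>1,\qquad \gamma'<\gamma-1.
\end{equation}

Chen et al.~\cite{chen} drew the same diagram for smooth activations. In the region \eqref{eq:old} they proved that the input weights condense on $\pm z$, where $z=\frac1n\sum_i y_ix_i$. They work with $\alpha=1$. Since a smooth activation is not homogeneous, this selects one plane in a three-dimensional family. Their theorem on the linear regime also requires $\sigma'(-\infty)\ne\sigma'(+\infty)$, which excludes tanh, the activation in their experiments. We ask how far their results extend without these two restrictions. Write $m^\beta$ for the scale of the input weights. The answer has two parts.

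\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.7]
\draw[->] (-0.2,0)--(3.1,0) node[right]{$\gamma$};
\draw[->] (0,-1.6)--(0,1.7) node[above]{$\gamma'$};
\draw[thick,dashed] (1,-1.6)--(1,0)--(2.3,1.3) node[right]{\small \cite{luo,chen}};
\draw[very thick,blue] (0.5,-1.6)--(0.5,-0.25)--(2.3,1.55) node[right]{\small $q=2$ (arctan)};
\draw[thick,red] (0.5,-1.6)--(0.5,-1)--(2.3,0.8) node[right]{\small $q=5$};
\node at (0.7,1) {linear};
\node at (2.1,-0.8) {condensed};
\node[below right] at (1,0) {\small $1$};
\end{tikzpicture}
\caption{Phase boundaries at $\beta=1/2$. The corner moves from $(1,0)$ to $(1-\beta,-(q-1)\beta/2)$. For tanh the whole plane is linear.}\label{fig}
\end{figure}

Firstly, we determine the phase diagram for $\beta>0$ (Figure~\ref{fig}). It is governed by the tail $\sigma'(u)\asymp|u|^{-q}$ of the activation. For arctan the condensed regime is strictly larger than \eqref{eq:old}, and for tanh it disappears. The directions of condensation solve $v=\sum_i y_i|v\cdot x_i|^{-q}x_i$, and for generic data the direction of $z$ is not among them.

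Secondly, we prove an exponential lower bound on the number of orientations. Take tanh and any point $(\gamma,0)$ with $\gamma>1$. On one fixed data set in $\R^d$, three things happen at this point. For $\alpha=1$ the neurons condense on $\pm z$, by~\cite{chen}. For $\beta=0$ they condense around $2^d-2$ orientations orthogonal to $z$ and stay there until the loss is zero. For $\beta>0$ their relative change tends to zero. So no extension of the condensation theorem of~\cite{chen} to general $\alpha$ can be stated in terms of $(\gamma,\gamma')$ alone.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:pre} fixes the setting. The results are stated in Section~\ref{sec:main} and explained in Section~\ref{sec:tech}, and Section~\ref{sec:con} concludes. The Appendix contains the complete proofs.

\section{Related Works}\label{sec:rel}

Chizat et al.~\cite{lazy} identified the output factor as the parameter behind kernel behavior~\cite{jacot}. Geiger et al.~\cite{geiger} and Atanasov et al.~\cite{atanasov} studied the opposite limit, mainly by experiment. Luo et al.~\cite{luo} illustrate condensation for ReLU with weights of unit variance and large $\alpha$, which is our case $\beta=0$. They also ask that networks with equal coordinates have similar dynamics. Our results show that $(\gamma,\gamma')$ does not meet this requirement for sigmoids.

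For smooth activations, the theory of initial condensation assumes small weights and expands $\sigma$ at the origin. Zhou et al.~\cite{zhou} observed at most $2p$ orientations when $\sigma$ vanishes to order $p$, hence two for tanh. Chen et al.~\cite{chen}, the closest work to ours, proved this for $p=1$. Later papers treat convolutional networks~\cite{cnn} and the stages after the first plateau~\cite{multi}; see~\cite{survey} for a survey. The idea that each neuron initially ascends its own correlation with the labels goes back to Maennel et al.~\cite{maennel} and is developed, again for small weights, in~\cite{kumar,tsoy,kunin}. We use it in the saturated range of $\sigma$. Sigmoid networks at the mean-field scale are studied in~\cite{chizatbach,petit}, where the question is global optimality.

For linear classifiers with a convex loss, the tail of the loss is known to determine the limiting direction~\cite{soudry,ji}. Our directions are an analogue for a non-convex objective, which can have many limits. Our proofs adapt four classical ideas: the Gram matrix bootstrap~\cite{du}, induction on the active samples as in the perceptron boundedness theorem~\cite{block}, an energy in self-similar variables~\cite{giga}, and the cone argument of stable manifold theory. We prove the versions we need.

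\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

The samples $(x_i,y_i)\in\R^d\times\R$, $i\in[n]=\{1,\dots,n\}$, and the activation $\sigma$ are fixed, and the width $m$ tends to infinity. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the standard basis and $\one$ for the all-ones vector. The abbreviation w.h.p.\ means with probability tending to one. Positive constants $c,C$ do not depend on $m$ or on time and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

\subsection{Problem Setup}

We consider the model of~\cite{luo} with a smooth activation,
\[
f_\theta(x)=\frac1\alpha\sum_{k=1}^m a_k\sigma(w_k\cdot x),\qquad a_k^0\sim\mathcal N(0,\nu^2),\quad w_k^0\sim\mathcal N(0,\eps^2I_d),
\]
with independent initial parameters. It is trained by gradient flow on the risk $\frac1{2n}|r|^2$, where $r_i=y_i-f_\theta(x_i)$. Put $u_{ki}=w_k\cdot x_i$ and measure time in units of $n\alpha$. The flow is then
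\begin{equation}\label{eq:flow}
\dot a_k=\sum_i r_i\,\sigma(u_{ki}),\qquad \dot w_k=a_k\sum_i r_i\,\sigma'(u_{ki})\,x_i .
\end{equation}
The three coordinates are defined by
\[
\frac{\nu\eps}{\alpha}=m^{-\gamma},\qquad \frac\nu\eps=m^{-\gamma'},\qquad \eps=m^{\beta}.
\]
The first two are those of~\cite{luo,chen}. The model of~\cite{chen} is the plane $\beta=(\gamma'-\gamma)/2$. We shall often use
\begin{equation}\label{eq:Lambda}
\Lambda:=\frac{\alpha}{m}=m^{\gamma-\gamma'-1+2\beta},\qquad \frac{\nu}{\Lambda}=m^{1-\gamma-\beta}.
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Activation function and input}

The first assumption is in force throughout.

\begin{assumption}[Sigmoid with tail exponent $q$]
The activation $\sigma\in C^2(\R)$ is odd and $\sigma'>0$. Either $\sigma=\tanh$, in which case we set $q=\infty$, or $u^q\sigma'(u)\to c_\sigma\in(0,\infty)$ as $u\to\infty$ for some $q\in(1,\infty)$.
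\end{assumption}

We write $\sigma_\infty=\sup\sigma<\infty$. For example, $\arctan$ has $q=2$ and $u/\sqrt{1+u^2}$ has $q=3$. These two functions and tanh all satisfy the hypothesis on $\sigma$ in the condensation theorem of~\cite{chen}.

\begin{assumption}\label{as:par}
The inputs are nonzero and pairwise non-parallel.
\end{assumption}

\begin{assumption}\label{as:ind}
The inputs are linearly independent.
\end{assumption}

\subsection{Regime Characterization}

Let $\theta_w=(w_1,\dots,w_m)$. Following~\cite{luo,chen}, we separate the regimes by the relative distance
\[
\RD(t)=\frac{|\theta_w(t)-\theta_w(0)|}{|\theta_w(0)|}.
\]
Here ``linear'' means that $\sup_t\RD(t)\to0$; we do not assert that the tangent kernel is constant. For a union $\cL$ of lines through the origin, define the misalignment
\[
\MA(t;\cL)=\frac{\sum_k\dist(w_k(t),\cL)^2}{\sum_k|w_k(t)|^2}.
\]
In this notation, Theorem~2 of~\cite{chen} says the following for the three activations above. If $\alpha=1$, $z\ne0$ and \eqref{eq:old} holds, then $\sup_t\RD(t)\to\infty$ and $\inf_t\MA(t;\R z)\to0$, with $t$ ranging over the initial stage.

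\begin{theorem}[Linear regime]\label{thm:lin}
Let $\beta>0$, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\sigma=\tanh$ and Assumption~\ref{as:par}, with $\gamma,\gamma'$ arbitrary;
\item[(b)] $q<\infty$, Assumption~\ref{as:par}, $\gamma\ge1-\beta$ and $\gamma'>\gamma-1-\frac{q-3}{2}\beta$;
\item[(c)] $q<\infty$, Assumption~\ref{as:ind} and $\gamma<1-\beta$.
\end{itemize}
Then w.h.p.\ $r(t)\to0$ as $t\to\infty$, and $\sup_{t\ge0}\RD(t)\le m^{-c}$.
\end{theorem}

For $q<\infty$ and $v$ outside the hyperplanes $x_i^\perp$, put
\[
F(v)=\sum_i\frac{y_i\,x_i}{|v\cdot x_i|^{q}},\qquad \cE=\{v:F(v)=v\}.
\]

\begin{theorem}[Condensed regime]\label{thm:cond}
Let $\beta\ge0$, $q<\infty$ and $y_i\ne0$ for all $i$. Suppose that Assumption~\ref{as:ind} holds and
\begin{equation}\label{eq:new}
\gamma>1-\beta,\qquad \gamma'<\gamma-1-\frac{q-3}{2}\beta .
\end{equation}
Then for every $\delta>0$, w.h.p.\ there is a time $t$ such that $|r-y|\le\delta$ on $[0,t]$ and
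\[
\RD(t)\ge m^{c},\qquad \MA(t;\R\cE)\le\delta .
\]
The set $\cE$ is nonempty. It is finite if $q$ is an integer, and for any $q$ it is finite for almost every $y$.
\end{theorem}

\begin{remark}
For independent inputs and nonzero labels, the two theorems decide every point of the half-space $\beta>0$ except the boundary of \eqref{eq:new}. By comparing coefficients of the $x_i$, the line $\R z$ can meet $\cE$ only if all the numbers $|z\cdot x_i|$ are equal.
\end{remark}

The tail-dependent boundary in case (b) is sharp without independence.

\begin{proposition}\label{prop:par}
Let $\beta>0$, $q<\infty$ and $y_i\neq0$ for all $i$. Under Assumption~\ref{as:par} and \eqref{eq:new}, w.h.p.\ $\sup_t\RD(t)\ge c$.
\end{proposition}

\subsection{An Example with Exponentially Many Orientations}

Let $n=d\ge3$ be odd, let $0<h<1$, and take
\begin{equation}\label{eq:data}
x_i=e_i-\frac{1-h}{d}\,\one,\qquad y_i=1 .
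\end{equation}
These inputs are linearly independent and $z=\frac hd\one\neq0$, so the assumptions of~\cite{chen} on the data hold. For each of the $2^d-2$ nonempty proper subsets $P\subset[d]$, let
\[
v_P=\sum_{i\in P}e_i-\frac{|P|}{d}\one .
\]
Every $v_P$ is orthogonal to $z$. Since $v_{P^c}=-v_P$, these vectors span $2^{d-1}-1$ distinct lines.

\begin{theorem}[Lower bound on the number of orientations]\label{thm:ex}
Let $\sigma=\tanh$, $\nu=\eps=1$ and $\alpha=m^\gamma$ with $\gamma>1$, so that $\beta=\gamma'=0$. There are numbers $\pi_P>0$ with sum $1$, depending only on $d$ and $|P|$, with the following property. For every $\delta\in(0,1)$ there are $h_0,t_0>0$ such that, for the data \eqref{eq:data} with any fixed $h\in(0,h_0)$, w.h.p.:
\begin{itemize}
\item[(i)] $\theta(t)$ converges to a point of zero loss, and $\sup_t\RD(t)\asymp\log m$;
\item[(ii)] for each $P$, at least $(1-\delta)\pi_Pm$ input weights stay within angle $\delta$ of $v_P$ for all $t\ge t_0$;
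\item[(iii)] $\MA(t;\cL)\ge c$ for all $t\ge0$ and every union $\cL$ of fewer than $2^{d-1}-1$ lines.
\end{itemize}
\end{theorem}

\begin{remark}
The time $t_0$ does not depend on $m$, while the loss starts to fall only at times of order $m^{\gamma-1}$. So (ii) describes initial condensation, as well as the final state. Part (iii) with $\cL=\R z$ shows that the alignment ratio of~\cite{chen} stays away from $1$ during the whole of training.
\end{remark}

\section{Technique Overview}\label{sec:tech}

This section is informal. The input weight of neuron $k$ moves on its own clock $\tau_k=\int|a_k|\,|r|\,dt$. Our basic estimate is a speed limit (Lemma~\ref{lem:speed}). Whatever the residual does, $w_k$ travels at most $C\tau_k^{1/(q+1)}$, or $C\log(2+\tau_k)$ for tanh. This holds even for neurons that start unsaturated, near a hyperplane $x_i^\perp$.

\subsection{Linear Regime}

For $\beta>0$ most neurons compute sign functions. The output layer can fit the labels with these features by moving each $a_k$ by about $\Lambda$. If $\nu\le\Lambda$, the clocks therefore stop near $\Lambda^2$, and the input weights barely move when $\Lambda^2\ll\eps^{q+1}$. This is case (b). For tanh any polynomial bound on the clocks suffices, which gives case (a).

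Case (c) is $\nu\gg\Lambda$. The output layer may now be too slow, and the network fits the data by flipping the signs of a small fraction of the neurons. The kernel is then dominated by the few neurons in transit, so we do not try to keep it near its initial value. We show instead that the residual cannot change direction without losing norm. If it kept its direction for long, it would flip more neurons than the remaining loss can pay for.

\subsection{Condensed Regime}

Under \eqref{eq:new}, the residual stays near $y$ long after the neurons have left their initial scale. Each neuron then ascends $\pm g$, where
\[
g(w)=\sum_iy_i\,\sigma(w\cdot x_i).
\]
In the variable $w/\tau^{1/(q+1)}$ and in logarithmic time, this is asymptotically a gradient flow whose equilibria are a fixed multiple of $\cE$. Its energy is singular on the hyperplanes. We use one truncated energy for each value that $g$ takes far from the hyperplanes, and conclude that a neuron is near an equilibrium at most times.

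For Theorem~\ref{thm:ex} we classify almost all trajectories at $h=0$. Each ends in a narrow region around some $v_P$, and these regions remain invariant for small $h$ and nearly equal residuals. Permutation symmetry keeps the residuals nearly equal until they are small. The output layer then finishes the fit.

\section{Conclusions}\label{sec:con}

For a saturating activation, a small output is not the same as small weights. Once the weights are large, the tail of the activation sets the phase boundary and the directions of condensation. With weights of order one, the two orientations of tanh can already become exponentially many.

Several questions remain. We have not treated the boundary of \eqref{eq:new}, or $\beta<0$ with $\alpha\neq1$. We do not know whether Theorem~\ref{thm:lin}(c) holds for all non-parallel inputs. For tanh at $\beta=0$ we give a lower bound, and it would be interesting to count the orientations for random data.

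\appendix

\section{Several Basic Estimates}

Inequalities involving $m$ are asserted for large $m$. By Gaussian tail bounds and the law of large numbers, w.h.p.
\begin{equation}\label{eq:init}
\max_k|a_k^0|\le\nu\log m,\quad \max_k|w_k^0|\le\eps\log m,\quad \sum_k(a^0_k)^2\le2m\nu^2,\quad |\theta_w(0)|^2\asymp m\eps^2 .
\end{equation}
Given the $w_k^0$, each initial output is a centered Gaussian of variance at most $m\nu^2\sigma_\infty^2/\alpha^2$. So w.h.p.
\begin{equation}\label{eq:Y}
|r(0)|\le Y:=C\Big(1+\frac{\nu}{\Lambda}\,\frac{\log m}{\sqrt m}\Big).
\end{equation}
We work on these events. Define $G^{[a]}_{ij}=\alpha^{-1}\sum_k\sigma(u_{ki})\sigma(u_{kj})$. From \eqref{eq:flow},
\begin{equation}\label{eq:diss}
\cD:=-\frac12\frac{d}{dt}|r|^2=r^\top G^{[a]}r+\frac1\alpha\sum_k|\dot w_k|^2 .
\end{equation}
Thus $|r|$ is nonincreasing. As $\sigma$ and $\sigma'$ are bounded, the flow exists for all time. With $S(t)=\int_0^t|r|$,
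\begin{equation}\label{eq:clock}
|a_k(t)-a_k^0|\le CS(t),\qquad \tau_k(t):=\int_0^t|a_k||r|\le\big(|a_k^0|+CS(t)\big)S(t).
\end{equation}

\begin{lemma}[Speed limit]\label{lem:speed}
Let $x_1,\dots,x_n$ be any nonzero vectors. Suppose that $\dot w=\sum_ib_i(t)\sigma'(w\cdot x_i)x_i$ on a time interval over which $\int|b|\le\tau$. Then $w$ stays within distance $CL$ of its starting point, where $L=\tau^{1/(q+1)}$ if $q<\infty$ and $L=\log(2+\tau)$ for tanh. The constant depends only on $\sigma$ and the $x_i$.
\end{lemma}

\begin{proof}
In both cases $\tau\sup_{|u|\ge L}\sigma'(u)\le CL$. So the terms with $|w\cdot x_j|\ge L$ contribute at most $CL$ in total to the displacement. We prove the following for $I\subset[n]$ by induction on $|I|$: on any subinterval where $|w\cdot x_j|\ge L$ for all $j\notin I$, the displacement is at most $C_IL$. The case $I=\emptyset$ has just been shown, and $I=[n]$ is the lemma.

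Let $\Pi$ be the orthogonal projection onto the span of $\{x_i:i\in I\}$, and let $C'=\max_{i\in I}C_{I\setminus\{i\}}$. The vector $w-\Pi w$ moves by at most $CL$. Choose $K$ such that $|\Pi w|\ge KL$ implies $|w\cdot x_i|>(1+C'|x_i|)L$ for some $i\in I$. Until the first time at which $|\Pi w|\ge KL$, the vector $\Pi w$ moves by at most $2KL$. At that time, if it exists, choose such an $i$. As long as $|w\cdot x_i|\ge L$, the induction hypothesis bounds the further displacement by $C'L$, and this keeps $|w\cdot x_i|>L$. By continuity the bound holds to the end of the subinterval.
\end{proof}

\section{Linear Regime}

\subsection{The Gram matrix of the output layer}

\begin{lemma}\label{lem:gram}
Let $\beta>0$ and let Assumption~\ref{as:par} hold. There is $\lambda>0$ such that w.h.p.\ $G^{[a]}\succeq(\lambda/\Lambda)I$ whenever $\max_k|w_k-w_k^0|\le\lambda\eps$.
\end{lemma}

\begin{proof}
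The hyperplanes $x_i^\perp$ are distinct, and they cut $\R^d$ into open cells. Each cell has a sign vector $\chi=(\sign(w\cdot x_i))_i$. These vectors span $\R^n$, because the two cells at a generic point of $x_i^\perp$ have sign vectors differing by $2e_i$. Fix a closed ball inside each cell. W.h.p.\ each ball contains $w_k^0/\eps$ for at least $cm$ indices $k$. If $\lambda$ is small, then for these indices $(\sigma(u_{ki}))_i=\sigma_\infty\chi+o(1)$, since $\eps\to\infty$. Hence $\Lambda G^{[a]}\succeq c\sum_\chi\chi\chi^\top-o(1)I$.
\end{proof}

Let $t^*$ be the first time at which some $w_k$ has moved by $\lambda\eps$. By \eqref{eq:diss}, $|r|$ decays at rate at least $\lambda/\Lambda$ before $t^*$. Therefore
\begin{equation}\label{eq:tail}
S(t')-S(t)\le\frac\Lambda\lambda|r(t)|\qquad(0\le t\le t'<t^*).
\end{equation}
To prove Theorem~\ref{thm:lin}, it suffices to show that $\max_k|w_k-w_k^0|\le\eps m^{-c}$ on $[0,t^*)$. Indeed, this forces $t^*=\infty$, so $r\to0$, and the bound on $\RD$ follows from \eqref{eq:init}.

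\subsection{Proof of Theorem~\ref{thm:lin}(a) and (b)}

By \eqref{eq:clock} and \eqref{eq:tail}, $\tau_k\le C(\nu\log m+\Lambda Y)\Lambda Y$ on $[0,t^*)$. This is at most a power of $m$. In case (a), Lemma~\ref{lem:speed} bounds every displacement by $C\log m\le\eps m^{-c}$.

In case (b), \eqref{eq:Lambda} gives $\nu\le\Lambda$ and $\Lambda^2\le\eps^{q+1}m^{-c}$. So $Y\le C$ and $\tau_k\le C\eps^{q+1}m^{-c}\log m$, and Lemma~\ref{lem:speed} again gives the required bound. \qed

\subsection{Proof of Theorem~\ref{thm:lin}(c)}

Now $\nu/\Lambda$ is a positive power of $m$. By \eqref{eq:Y} we can fix $\vartheta\in(0,\min\{\beta,1\})$ such that
\begin{equation}\label{eq:theta}
Y\le\frac\nu\Lambda\,m^{-2\vartheta}.
\end{equation}
Put $U=\eps m^{-\vartheta}$, which tends to infinity, and $s_0=U^{q+1}/\nu$. Let $T$ be the smaller of $t^*$ and the first time at which $S=s_0\log^2m$. On $[0,T)$, \eqref{eq:tail} gives $S\le C\nu m^{-2\vartheta}$, and \eqref{eq:clock} gives $\tau_k\le2U^{q+1}\log^3m$. By Lemma~\ref{lem:speed},
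\begin{equation}\label{eq:apriori}
|a_k-a_k^0|\le C\nu m^{-2\vartheta},\qquad |w_k-w_k^0|\le U\log^2m\qquad\text{on }[0,T).
\end{equation}
We shall prove that $S\le Cs_0\log m$ on $[0,T)$. Together with \eqref{eq:apriori}, this gives $T=\infty$ and the theorem.

\medskip\noindent\emph{Step 1: the residual cannot turn without decreasing.}
Let
\[
V_i=\frac1\alpha\sum_k|a_k|\,\Big|\frac{d}{dt}\sigma(u_{ki})\Big|\le\frac C\alpha\sum_k|a_k|\sigma'(u_{ki})|\dot w_k| .
\]
The inputs are independent, so \eqref{eq:flow} gives $|a_kr_i|\sigma'(u_{ki})\le C|\dot w_k|$. Hence $|r_i|V_i\le C\cD$. Moreover $|\dot r_i|\le|(G^{[a]}r)_i|+V_i$, and $|r_i(G^{[a]}r)_i|\le C|r|^2/\Lambda\le C\cD$ by Lemma~\ref{lem:gram}. Thus
\begin{equation}\label{eq:noturn}
|r_i\dot r_i|+|r_i|V_i\le C\cD .
\end{equation}
Fix a small constant $c_1$. Divide $[0,T)$ into consecutive \emph{epochs}, in each of which $|r|^2$ falls by the factor $1-c_1$; the last may be incomplete. Suppose an epoch starts with $|r|=\rho$, and choose $i$ with $r_i^2\ge\rho^2/n$ at that moment. Over the epoch $\int\cD\le c_1\rho^2/2$. If $c_1$ is small, \eqref{eq:noturn} shows that $r_i^2\ge\rho^2/(2n)$ throughout. So $r_i$ keeps its sign, and
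\begin{equation}\label{eq:epoch}
|r|\le\sqrt{2n}\,|r_i|,\qquad \int_{\text{epoch}}V_i\le C\rho\le CY .
\end{equation}

\noindent\emph{Step 2: neurons that flip at prescribed moments.}
Let $S_i(t)=\int_0^tr_i$ and $H(u)=\int_0^udv/\sigma'(v)$. The function $H$ is odd and increasing, and $H'(u)\asymp(1+|u|)^q$. For an integer $l$ with $|l|\le\log^2m$, call neuron $k$ an \emph{$(i,l)$-probe} if
\[
a_k^0\in[\nu,2\nu],\qquad |u_{kj}(0)|\ge\eps\ \ (j\neq i),\qquad \xi_k:=-\frac{H(u_{ki}(0))}{a_k^0|x_i|^2}\in[ls_0,(l+1)s_0].
\]
Given $a^0_k\in[\nu,2\nu]$, the last condition says that $u_{ki}(0)$ lies in a certain interval. This interval is contained in $[-U\log m,U\log m]$ and has length at least $cU/\log^qm$. The vector $(u_{kj}(0)/\eps)_j$ has a fixed nondegenerate Gaussian law. So a neuron is an $(i,l)$-probe with probability at least $cm^{-\vartheta}/\log^qm$. By the Chernoff bound and a union bound, w.h.p.\ there are at least $cm^{1-\vartheta}/\log^qm$ probes for every pair $(i,l)$.

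By \eqref{eq:apriori}, a probe satisfies $|u_{ki}|\le2U\log^2m$ and $|u_{kj}|\ge\eps/2$ for $j\ne i$ on $[0,T)$. Since $q>1$, it follows that $\sigma'(u_{kj})/\sigma'(u_{ki})\le m^{-\vartheta}$. Therefore
\[
\frac d{dt}H(u_{ki})=a_k\sum_jr_j\frac{\sigma'(u_{kj})}{\sigma'(u_{ki})}\,x_i\cdot x_j=a_k^0|x_i|^2\big(r_i+O(m^{-\vartheta}|r|)\big).
\]
Integrating and using $S\le s_0\log^2m$, we obtain, uniformly over all probes,
\begin{equation}\label{eq:probe}
H(u_{ki}(t))=a_k^0|x_i|^2\big(S_i(t)-\xi_k+o(s_0)\big)\qquad(t<T).
\end{equation}

\noindent\emph{Step 3: every epoch is short.}
Take an epoch and its index $i$. Suppose that $S_i$ changes by $4s_0$ during it. Then $S_i$ sweeps an interval $[(l-1)s_0,(l+2)s_0]$ with $|l|\le\log^2m$. By \eqref{eq:probe}, for every $(i,l)$-probe $H(u_{ki})$ sweeps $[-cU^{q+1},cU^{q+1}]$, so $\sigma(u_{ki})$ changes by at least $\sigma_\infty$. Hence
\[
\int_{\text{epoch}}V_i\ge c\,\frac{\nu}{\Lambda}\,\frac{m^{-\vartheta}}{\log^qm},
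\]
which contradicts \eqref{eq:theta} and \eqref{eq:epoch}. So $S_i$ changes by less than $4s_0$. Since $r_i$ has one sign, \eqref{eq:epoch} shows that the epoch adds at most $4\sqrt{2n}\,s_0$ to $S$.

The ratio $\Lambda Y/s_0$ is at most a power of $m$. After $C\log m$ epochs we therefore have $|r|\le\lambda s_0/\Lambda$, and by \eqref{eq:tail} the remaining time adds at most $s_0$. Thus $S\le Cs_0\log m$ on $[0,T)$. \qed

\section{Condensed Regime}

In this section $q<\infty$, $p=1/(q+1)$, and all $y_i\neq0$. Assumption~\ref{as:ind} holds except in Section~\ref{sec:prop}. It implies
\begin{equation}\label{eq:grad}
|\nabla g(w)|\asymp\max_i\sigma'(w\cdot x_i).
\end{equation}

\subsection{The set of directions}

Let $v\in\cE$ and $\mu=\min_i|v\cdot x_i|$. By independence $|v|=|F(v)|\asymp\mu^{-q}$, while $|v|^2=v\cdot F(v)\le C\mu^{1-q}$. So $\mu\ge c$ and $c\le|v|\le C$. In particular $\cE$ is compact.

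Write $v=\sum_ic_ix_i$. The equation $F(v)=v$ reads $c_i|v\cdot x_i|^q=y_i$ for all $i$. The left sides define a map of $(c_i)\in\R^n$ that is smooth off the hyperplanes. By Sard's theorem, $\cE$ is discrete, hence finite, for almost every $y$. If $q$ is an integer, each point of $\cE$ solves one of the polynomial systems $c_i(v\cdot x_i)^q=\pm y_i$. Their leading forms have no nonzero common complex root, since such a root would give $|v|^2=\sum_i\bar c_i\,(v\cdot x_i)=0$. By B\'ezout's theorem each system has finitely many solutions. That $\cE\neq\emptyset$ follows from the next lemma, with $\tilde y=y$ and $\tau_2\to\infty$, under the convention $\dist(\cdot,\emptyset)=\infty$.

\subsection{Effective dynamics of one neuron}

Put $\cE_*=(c_\sigma/p)^p\,\cE=\{W:c_\sigma F(W)=pW\}$.

\begin{lemma}\label{lem:self}
For every $\delta>0$ there is $N$ with the following property. Let $N\le\tau_1<\tau_2$, and let $w$ solve
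\[
\frac{dw}{d\tau}=\sum_i\tilde y_i(\tau)\sigma'(w\cdot x_i)x_i\quad\text{on }[0,\tau_2],\qquad |\tilde y-y|\le\frac1N,\qquad |w(0)|\le\tau_1^p .
\]
Let $W=\tau^{-p}w$ and $J=\log(\tau_2/\tau_1)$. Then the set of $s=\log\tau\in[\log\tau_1,\log\tau_2]$ with $\dist(W,\cE_*)>\delta$ has measure at most $\delta J+N$.
\end{lemma}

\begin{proof}
Here $o(1)$ refers to $N\to\infty$, with the constants $M,M_1,M_2$ below held fixed. Lemma~\ref{lem:speed} gives $|W|\le C$. Let $b=\tau^{1-p}\nabla g(w)$. By \eqref{eq:grad},
\[
\frac{dW}{ds}=b-pW+O(|b|/N).
\]
Choose $v_0$ with $v_0\cdot x_i=\sign y_i$ for all $i$. Then $v_0\cdot b\ge c|b|$, so $\frac d{ds}(v_0\cdot W)\ge c|b|-C$. Hence $\int|b|\,ds\le C(1+J)$. We fix $M$ so large that the set $\{|b|>M\}$ has measure at most $\frac\delta2(1+J)$.

Suppose that $|b|$ is at most a fixed constant. Since $1-p=pq$, \eqref{eq:grad} bounds all $|W\cdot x_i|$ below by a positive constant. The tail of $\sigma$ then gives
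\begin{equation}\label{eq:asym}
b=c_\sigma F(W)+o(1),\qquad (q-1)\,\tau^{1-2p}\big(g_W-g(w)\big)=W\cdot b+o(1),
\end{equation}
where $g_W=\sigma_\infty\sum_iy_i\sign(W\cdot x_i)$. We used $\sigma_\infty-\sigma(u)\sim c_\sigma u^{1-q}/(q-1)$ and $(q-1)p=1-2p>0$.

For each of the finitely many levels $g_*\in\{\sigma_\infty\sum_i\pm y_i\}$, define
\[
\Delta=\tau^{1-2p}\big(g_*-g(w)\big),\qquad E=\Delta+\frac p2|W|^2 .
\]
Differentiation gives
\begin{equation}\label{eq:energy}
\frac{dE}{ds}=-|b-pW|^2+p\big[(q-1)\Delta-W\cdot b\big]+O\Big(\frac{1+|b|^2}{N}\Big).
\end{equation}
By \eqref{eq:asym} there is $M_1$ such that, whenever $|b|\le M$, the level $g_*=g_W$ has $|E|<M_1$.

Now fix any level, and consider a time at which its energy satisfies $|E|<M_1$. Then $|\Delta|\le M_1+C$. If $|b|$ exceeds a large constant $M_2=M_2(M_1)$, the first term of \eqref{eq:energy} dominates the others. If $|b|\le M_2$, then \eqref{eq:asym} applies. Distinct levels differ by a constant and $\tau\ge N$, so the bound on $\Delta$ forces $g_*=g_W$, and the bracket in \eqref{eq:energy} is $o(1)$. In both cases
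\[
\frac{dE}{ds}\le-\frac12|b-pW|^2+o(1).
\]
Integrate the derivative of $E$ truncated to $[-M_1,M_1]$, and sum over the levels. This gives
\[
\int_{\{|b|\le M\}}|b-pW|^2\,ds\le2^n\big(4M_1+o(1)J\big).
\]
On $\{|b|\le M\}$, the point $W$ lies in a fixed compact set that avoids the hyperplanes. On this set $|c_\sigma F(W)-pW|\ge c(M,\delta)>0$ whenever $\dist(W,\cE_*)\ge\delta$. By \eqref{eq:asym}, the times with $|b|\le M$ and $\dist(W,\cE_*)>\delta$ thus have measure at most $C(M,\delta)(1+o(1)J)$. The lemma follows for large $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cond}}

By \eqref{eq:Lambda}, condition \eqref{eq:new} says that $\Lambda=m^{4\vartheta}\max\{\nu,\eps^{(q+1)/2}\}$ for some $\vartheta>0$. Put $T_1=\Lambda m^{-2\vartheta}$ and $T_2=\Lambda m^{-\vartheta}$. Here $Y\le C$, so $|a_k|\le\nu\log m+Ct$. Hence
\begin{equation}\label{eq:plateau}
|r-y|\le Cm^{-\vartheta},\qquad \dot a_k=g(w_k)+o(1)\qquad(t\le T_2).
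\end{equation}
Also $\nu\log m=o(T_1)$ and $\eps\log m=o(T_1^{2p})$. By Lemma~\ref{lem:speed},
\begin{equation}\label{eq:size}
|w_k(t)|\le C\max\{t,T_1\}^{2p}\qquad(t\le T_2).
\end{equation}

Fix a small $\eta>0$; the constants $c,C$ below do not depend on it. Let $t_k$ be the first time in $[0,T_2]$ at which either $a_k\ge0$ and $g(w_k)\ge\eta$, or $a_k\le0$ and $g(w_k)\le-\eta$. Put $t_k=\infty$ if there is no such time.

\medskip\noindent\emph{Before $t_k$.} By \eqref{eq:plateau}, $\frac d{dt}|a_k|\le2\eta$ almost everywhere. So for $t\in[T_1,T_2]$ with $t<t_k$ we have $\tau_k(t)\le C\eta t^2$, and
\begin{equation}\label{eq:small}
|w_k(t)|\le C\eta^pt^{2p}.
\end{equation}

\noindent\emph{After $t_k$.} The equations of a neuron and the set $\R\cE$ are invariant under $(a,w)\mapsto(-a,-w)$, so we may assume the first alternative. By \eqref{eq:grad} and \eqref{eq:plateau}, $g(w_k)$ is nondecreasing while $a_k\ge0$. Also $\dot a_k\ge\eta/2$ while $g(w_k)\ge\eta$. Both conditions therefore persist up to $T_2$.

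Let $\tau(t)=\int_{t_k}^ta_k$ and $t_k'=\max\{t_k,T_1\}$. For $t\in[2t_k',T_2]$,
\[
c\eta t\le a_k\le Ct,\qquad c\eta t^2\le\tau\le Ct^2,\qquad \frac{d\log\tau}{d\log t}\ge c\eta .
\]
By \eqref{eq:size} there is $K=K(\eta)\ge2$ such that $|w_k(t_k)|\le\tau(Kt_k')^p$ whenever $Kt'_k<T_2$. In that case Lemma~\ref{lem:self} applies with $\tilde y=r$, $\tau_1=\tau(Kt_k')\to\infty$ and $\tau_2=\tau(T_2)$, for every fixed tolerance. Here $J=O(\log m)$.

Call neuron $k$ \emph{exceptional} at a time $t\in[t_k',T_2]$ if $t<Kt_k'$ or $\dist(\tau^{-p}w_k,\cE_*)>\eta$. By the above, the values of $\log t$ at which $k$ is exceptional have measure $o(\log m)$, uniformly in $k$. Since $\log(T_2/T_1)=\vartheta\log m$, averaging gives a time $t\in[T_1,T_2]$ at which only $o(m)$ neurons are exceptional.

\medskip\noindent\emph{Conclusion.} At this time, \eqref{eq:size} and \eqref{eq:small} give
\[
\sum_k\dist(w_k,\R\cE)^2\le C\big(\eta^{2p}+o(1)\big)\,m\,t^{4p}.
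\]
On the other hand, w.h.p.\ at least $cm$ neurons have $a_k^0>0$ and $\sign(y_i)u_{ki}(0)\ge\eps\ge1$ for all $i$. They satisfy $g(w_k^0)\ge\sigma(1)\sum_i|y_i|$. For small $\eta$ they have $t_k=0$ and $\tau\ge ct^2$. Since $\cE_*$ is bounded away from $0$, those that are not exceptional have $|w_k|\ge ct^{2p}$. Thus $|\theta_w(t)|^2\ge cmt^{4p}$, and
\[
\MA(t;\R\cE)\le C\eta^{2p}+o(1),\qquad \RD(t)\ge c\,T_1^{2p}/\eps-1\ge c\,m^{4p\vartheta}-1 .
\]
Choosing $\eta$ small in terms of $\delta$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:par}}\label{sec:prop}

Estimate \eqref{eq:plateau} did not use independence. Near a generic point of $x_1^\perp$ we have $|F|\to\infty$, and the level $g_v=\sigma_\infty\sum_iy_i\sign(v\cdot x_i)$ jumps across the hyperplane. So there is $v$ with $F(v)\neq0$ and $g_v\neq0$. Replacing $v$ by $-v$ if necessary, we have $g_v>0$. Choose $\rho>0$ such that the closed ball $B(v,2\rho)$ avoids the hyperplanes and $F(v)\cdot F(v')\ge c$ for all $v'$ in it.

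W.h.p.\ at least $cm$ neurons have $w_k^0/\eps\in B(v,\rho)$ and $a_k^0\in[\nu,2\nu]$. While $t\le T_2$ and $w_k/\eps\in B(v,2\rho)$, such a neuron satisfies
\[
a_k\asymp\nu+t,\qquad \dot w_k=a_k\eps^{-q}\big(c_\sigma F(w_k/\eps)+o(1)\big).
\]
Define $t$ by $t(\nu+t)=c_1\eps^{q+1}$ with a small constant $c_1$. Then $t\le T_2$. At this time none of these neurons has left the larger ball, and each has moved by at least $c\eps$. So $\RD(t)\ge c$. \qed

\section{Exponentially Many Orientations}

Let $\sigma=\tanh$ and take the data \eqref{eq:data}. A bar denotes the mean of the $d$ coordinates. For one neuron put $\omega=w-\bar w\one$, so that $u_i=\omega_i+h\bar w$. With $s_i=r_i\sigma'(u_i)$, the flow \eqref{eq:flow} reads
\begin{equation}\label{eq:ex}
\dot a=\sum_ir_i\tanh u_i,\qquad \dot\omega_i=a(s_i-\bar s),\qquad \dot{\bar w}=ah\bar s .
\end{equation}
The \emph{limit system} is \eqref{eq:ex} with $h=0$ and $r\equiv\one$. For a nonempty proper subset $P$ we write $\ell=|P|$ and $\kappa=\ell/(d-\ell)$. We denote by $v$ and $s_P$ the means of $\omega_i$ and of $s_i$ over $i\in P$.

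\subsection{The limit system}

Let $\varphi_\tau$ be the flow of $d\omega_i/d\tau=s_i-\bar s$ on $\one^\perp$, where $s_i=\sigma'(\omega_i)$. It is the gradient ascent of $g_0=\sum_i\tanh\omega_i$.

\begin{lemma}\label{lem:class}
For almost every initial point of $\varphi$ there is $P$ with $d/2<\ell<d$ such that, as $\tau\to\infty$,
\[
v\to\infty,\qquad \omega_i-v\to0\quad(i\in P),\qquad \omega_j/v\to-\kappa\quad(j\notin P).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: all coordinates diverge.} We have
\begin{equation}\label{eq:gap}
\frac d{d\tau}(\omega_i-\omega_j)=s_i-s_j=-(\tanh\omega_i+\tanh\omega_j)(\tanh\omega_i-\tanh\omega_j).
\end{equation}
So the order of the coordinates is preserved. Discarding a null set and relabeling, assume $\omega_1>\dots>\omega_d$. Then $\omega_{d-1}+\omega_d<0$, so $\omega_{d-1}-\omega_d$ increases and the trajectory stays away from $0$.

At a critical point of $g_0$ on $\one^\perp$ all $|\omega_i|$ are equal. Since $d$ is odd, the only one is $0$. The gradient tends to zero along the trajectory, because $g_0$ and its derivatives are bounded. Hence $|\omega|\to\infty$. Then $\min_is_i\to0$ and $s_i-\bar s\to0$, so every $s_i\to0$. Consequently there is $P=[\ell]$, with $1\le\ell<d$, such that $\omega_i\to+\infty$ for $i\in P$ and $\omega_j\to-\infty$ for $j\notin P$. From now on $\tau$ is large.

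By \eqref{eq:gap} the gaps within $P$ decrease, so $s_i\asymp s_P$ on $P$. Define a new time by $d\varsigma=s_P\,d\tau$. It tends to infinity, since $dv/d\varsigma\le1$. By the mean value theorem the gaps within $P$ decay exponentially in $\varsigma$, so $s_i/s_P\to1$ on $P$. Since $g_0$ increases to $2\ell-d$,
\[
\sum_{j\notin P}(1-\tanh|\omega_j|)\le\sum_{i\in P}(1-\tanh\omega_i).
\]
As $1-\tanh|u|\asymp\sigma'(u)$, the ratio $\rho=s_{\ell+1}/s_P=\max_{j\notin P}s_j/s_P$ is bounded.

\medskip\noindent\emph{Step 2: two cases.} Suppose first that $\int\rho\,d\varsigma<\infty$. Then $v=(1-\ell/d)\varsigma+O(1)$ and $\omega_j=-(\ell/d)\varsigma+O(1)$ for $j\notin P$. Boundedness of $\rho$ forces $\ell\ge d/2$, hence $\ell>d/2$. The conclusion of the lemma holds.

Suppose instead that $\int\rho\,d\varsigma=\infty$. For $j>\ell+1$ the gap $\omega_{\ell+1}-\omega_j$ increases, so $s_j\le(1-c)s_{\ell+1}$. The gap thus grows at rate at least $c\rho$ in $\varsigma$ and tends to infinity. Hence $s_j/s_P\to0$ and $\bar s/s_P=(\ell+\rho)/d+o(1)$. Using $\sigma''=-2\sigma\sigma'$, we obtain
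\[
\frac{d\log s_P}{d\varsigma}=-2\Big(1-\frac{\ell+\rho}{d}\Big)+o(1),\qquad
\frac{d\log\rho}{d\varsigma}=\frac{2(d-2)}{d}(\rho-\rho_*)+o(1),
\]
where $\rho_*=(2\ell-d)/(d-2)\neq0$. Let $\eta>0$. If $\rho>\rho_*+\eta$ at arbitrarily late times, then $\rho$ is unbounded. If $\rho<\rho_*-\eta$ at arbitrarily late times, then $\rho$ decays exponentially. Both are excluded, so $\rho\to\rho_*>0$. Also $\ell\le d-2$, since $\ell=d-1$ would give $\omega_d=-(d-1)v$ and $\rho\to0$. Finally,
\[
\frac{d}{d\tau}\frac1{s_P}=-\frac{d\log s_P}{d\varsigma}\to2\Big(1-\frac{\ell+\rho_*}{d}\Big)>0 .
\]
It follows that $\tau\sigma''(\omega_i)\to\zeta_i$, where the $\zeta_i$ depend only on $d$ and $\ell$. They satisfy $\zeta_i<0$ for $i\le\ell$, $\zeta_{\ell+1}>0$, and $\zeta_j=0$ for $j>\ell+1$.

\medskip\noindent\emph{Step 3: the second case has measure zero.} Let $A$ be the symmetric operator on $\one^\perp$ with quadratic form $\sum_i\zeta_i\omega_i^2$. The form is positive at $e_{\ell+1}-e_d$ and nonpositive on $\{\omega_{\ell+1}=0\}$. So $A$ has exactly one positive eigenvalue $\lambda$; let $e$ be a unit eigenvector for it. For an integer $T\ge1$, let $Z_T$ be the set of initial points in the second case, with this $\ell$, such that
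\[
|\omega_i|\ge1,\qquad |\tau\sigma''(\omega_i)-\zeta_i|\le\lambda/8\qquad\text{for all $i$ and all }\tau\ge T .
\]
Let $D$ be the difference of two trajectories from $Z_T$. The function $\sigma''$ is monotone on $[1,\infty)$ and on $(-\infty,-1]$. By the mean value theorem, $dD/d\log\tau=(A+A')D$ for $\tau\ge T$, with $\|A'(\tau)\|\le\lambda/8$.

Put $Q=2(D\cdot e)^2-|D|^2$. Whenever $Q>0$,
\[
\frac{dQ}{d\log\tau}\ge2\lambda(D\cdot e)^2-\frac\lambda4|D|^2\ge\lambda Q .
\]
If $Q(T)>0$, then $|D|$ grows like a power of $\tau$. This contradicts the bound $O(\log\tau)$ of Lemma~\ref{lem:speed}. So $Q(T)\le0$ for every pair, which means that $\varphi_T(Z_T)$ lies in a Lipschitz graph over $e^\perp$. Thus $Z_T$ is null. Countably many such sets cover the second case.
\end{proof}

In the limit system $\bar w$ is constant and $\omega(t)=\varphi_{\tau(t)}(\omega^0)$, where
\[
\dot\tau=a,\qquad \ddot\tau=\psi(\tau):=g_0(\varphi_\tau(\omega^0)).
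\]
Note that $\varphi_{-\tau}(\omega^0)=-\varphi_\tau(-\omega^0)$. For almost every $\omega^0$, Lemma~\ref{lem:class} applies to both $\pm\omega^0$. Then $\psi$ is strictly increasing, with $\psi(+\infty)\ge1$ and $\psi(-\infty)\le-1$. So $\tau$ obeys Newton's equation in a strictly concave potential with one maximum. The energy equals this maximum for at most two values of $a^0$. For all other values, $\tau$ and $a$ tend together to $+\infty$ or to $-\infty$.

Almost every initial condition therefore has a \emph{type} $P=\{i:\omega_i\to+\infty\}$. If $|P|>d/2$, then $a\to\infty$ and $\omega$ behaves as in Lemma~\ref{lem:class}. If $|P|<d/2$, the same holds for $(-a,-\omega)$ and $P^c$. We define $\pi_P$ as the probability of type $P$ under the standard Gaussian law. By symmetry it depends only on $d$ and $|P|$.

\subsection{Invariant regions}

For $d/2<|P|<d$, let $\cT_P$ be the open set of pairs $(a,w)$ such that
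\[
a>0,\quad v>B,\quad |\omega_i-\omega_{i'}|<1\ \ (i,i'\in P),\quad |\omega_j+\kappa v|<\eta v\ \ (j\notin P),\quad |\bar w|<\eta v .
\]
For $0<|P|<d/2$ put $\cT_P=-\cT_{P^c}$. In $\cT_P$ the angle between $w$ and $v_P$ is at most $C(\eta+1/B)$, with $C=C(d)$. Call $r$ \emph{balanced} if $\min_ir_i>0$ and $\max_ir_i\le(1+\frac1{2d})\min_ir_i$.

\begin{lemma}\label{lem:trap}
Let $0<\eta\le\frac1{4d}$, $0\le h\le\frac{\eta}{4d}$ and $B\ge B_0(d,\eta)$. While $r$ is balanced, $\cT_P$ is forward invariant under \eqref{eq:ex}. In $\cT_P$ we have $u_i>0$ exactly for $i\in P$. If $|P|>d/2$ and $\mu=v+h\bar w$, then in $\cT_P$
\begin{equation}\label{eq:growth}
\mu\ge B/2,\qquad \min_i|u_i|\ge\mu-1,\qquad \dot a\ge c|r|,\qquad \frac d{dt}e^{2\mu}\ge c\,a|r|,
\end{equation}
where $c$ depends only on $d$.
\end{lemma}

\begin{proof}
By symmetry let $\ell>d/2$, so that $\kappa\ge1+2/d$. Work in the closure of $\cT_P$. There $\mu\ge(1-\eta)v\ge B/2$. For $i\in P$ we have $|u_i-\mu|\le1$. For $j\notin P$ we have $-u_j-\mu\ge(\kappa-1-3\eta)v\ge B/d$. Hence $s_P\asymp|r|e^{-2\mu}$ and $s_j\le Ce^{-2B/d}s_P$.

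For large $B$, balance and $2\ell-d\ge1$ give $\dot a\ge\frac12\min_ir_i$, so $a$ stays positive. Next, $\bar s=(\ell/d+O(e^{-2B/d}))s_P$ and $(1+\kappa)\ell/d=\kappa$. For large $B$, \eqref{eq:ex} therefore yields
\[
\dot v\ge\frac{as_P}{2d},\qquad |\dot\omega_j+\kappa\dot v|\le Ce^{-2B/d}as_P<\eta\dot v,\qquad 0\le\dot{\bar w}\le has_P<\eta\dot v .
\]
If $\omega_i-\omega_{i'}=1$ with $i,i'\in P$, then $s_i/s_{i'}\le4e^{-2}r_i/r_{i'}<1$, so this gap decreases. Thus none of the defining inequalities can fail. The last bound in \eqref{eq:growth} follows from $\dot\mu\ge\dot v$.
\end{proof}

Apply the lemma to the limit system. Almost every point of the nonempty open set $\cT_P$ has type $P$, so $\pi_P>0$. Conversely, every trajectory of type $P$ eventually enters $\cT_P$ and stays there.

\subsection{Proof of Theorem~\ref{thm:ex}}

Here $\Lambda=m^{\gamma-1}$ and $|r|\le C$. Let $\chi_P\in\{\pm1\}^d$ equal $1$ exactly on $P$, and put $K=\sum_P\pi_P\chi_P\chi_P^\top$. The $\chi_P$ span $\R^d$, so $K$ is positive definite. It commutes with permutations, so $K\one=\lambda_0\one$ with $\lambda_0>0$.

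In Steps 1--3, the constants $c,C$ and those in $O(\cdot)$ depend only on $d$. We fix a large $T=T(d)\ge1$, and then $\delta_1\le\delta$ such that $\delta_1Te^{\lambda_0T}$ is small. Let $\phi$ be the least angle between two distinct lines $\R v_P$. Choose $\eta$ and $B$ as in Lemma~\ref{lem:trap} such that, in $\cT_P$, the angle between $w$ and $v_P$ is at most $\min\{\delta,\phi\}/8$ and $|(\tanh u_i)_i-\chi_P|\le\delta_1$.

\medskip\noindent\emph{Step 1: entering the regions.}
There are a time $t_0$ and compact sets $\Omega_P$, of Gaussian measure greater than $(1-\delta_1)\pi_P$, which the limit system maps into $\cT_P$ at time $t_0$. By continuous dependence, there is $h_0\le\eta/(4d)$ such that \eqref{eq:ex} does the same whenever $h\le h_0$ and $|r-\one|\le h_0$ on $[0,t_0]$. The last condition holds, because by \eqref{eq:init} and \eqref{eq:clock}
\[
|r-\one|\le\frac C\alpha\sum_k|a_k|\le\frac{C(1+t_0)}\Lambda=o(1)\qquad(t\le t_0).
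\]
Call a neuron \emph{good} if it starts in some $\Omega_P$. W.h.p.\ each $\Omega_P$ contains at least $(1-\delta_1)\pi_Pm$ neurons. The sets are disjoint, so each contains $(\pi_P+O(\delta_1))m$ neurons, and at most $\delta_1m$ neurons are not good.

\medskip\noindent\emph{Step 2: the residual stays balanced.}
Let $t_1$ be the supremum of the times $t\le\Lambda T$ such that $r$ is balanced on $[0,t]$. Then $t_1>t_0$. Put $X(t)=\Lambda^{-1}\int_0^tr$. On $[t_0,t_1]$ a neuron from $\Omega_P$ stays in $\cT_P$, so
\[
a_k(t)=a_k^0+\Lambda\,\chi_P\cdot X(t)+O(t_0+\delta_1t).
\]
Every neuron has $|a_k|\le|a_k^0|+Ct$. Summing the outputs of all neurons gives
\[
\Lambda\dot X=r=\one-KX+O(\delta_1T)\qquad\text{on }[t_0,t_1].
\]
This also holds on $[0,t_0]$, where $X$ and $r-\one$ are $o(1)$. Since $K$ is positive definite and $K\one=\lambda_0\one$, variation of constants yields
\[
r(t)=e^{-\lambda_0t/\Lambda}\one+O(\delta_1T).
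\]
By the choice of $\delta_1$, the residual is strictly balanced on $[0,t_1]$. Hence $t_1=\Lambda T$, and
\[
|r(t_1)|\le Ce^{-\lambda_0T},\qquad c\Lambda\le S(t_1)\le C\Lambda .
\]
For a good neuron, integrating \eqref{eq:growth} twice gives $e^{2\mu(t)}\ge c(S(t)-S(t_0))^2$ on $[t_0,t_1]$; for $|P|<d/2$ we apply this to $(-a,-w)$. Therefore
\begin{equation}\label{eq:sat}
\min_i|u_{ki}(t_1)|\ge\log\Lambda-C .
\end{equation}

\noindent\emph{Step 3: the output layer finishes the fit.}
Consider times $t\ge t_1$ up to which every good $w_k$ stays within distance $1$ of $w_k(t_1)$. By \eqref{eq:sat}, good neurons keep their sign vectors and have $\sigma'(u_{ki})\le C/\Lambda^2$. So $\Lambda G^{[a]}=K+O(\delta_1)\succeq cI$, and \eqref{eq:diss} gives
\[
S(t)-S(t_1)\le C\Lambda e^{-\lambda_0T},\qquad |a_k(t)|\le C\Lambda .
\]
A good neuron thus moves by at most $C\Lambda\cdot\Lambda e^{-\lambda_0T}\cdot\Lambda^{-2}$, which is less than $1/2$ by the choice of $T$. By continuity these bounds hold for all $t\ge t_1$. Hence $r\to0$ and $S(\infty)\le C\Lambda$, and $\theta(t)$ converges by \eqref{eq:flow}. Good neurons have norm at least $c\log\Lambda$ at time $t_1$, so their directions change by $o(1)$ afterwards. This proves (ii), and also $\sup_t\RD(t)\ge c\log\Lambda$.

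\medskip\noindent\emph{Step 4: the lower bound at all times.}
Constants may now depend on $\delta$ and $\gamma$. By Lemma~\ref{lem:speed} and \eqref{eq:clock}, $|w_k(t)|\le|w_k^0|+C|a_k^0|+C\log(2+S(t))$. So
\begin{equation}\label{eq:upper}
|\theta_w(t)|^2\le Cm\log^2(2+S(t))\qquad(t\ge0).
\end{equation}
Since $S\le C\Lambda$, this gives $\RD\le C\log m$ and completes (i).

W.h.p., for every $P$ at least $cm$ neurons start in $\cT_P$. They stay there on $[0,t_1]$, and \eqref{eq:growth} gives $e^{2\mu}\ge e^{B}+cS^2$. In particular they satisfy \eqref{eq:sat}, so by the estimate of Step 3 they move by less than $1/2$ after $t_1$. At every time $t\ge0$, these neurons are therefore within angle $\phi/4$ of $v_P$ and have norm at least $c\log(2+S(t))$.

A line makes an angle less than $\phi/2$ with at most one of the lines $\R v_P$. If $\cL$ has fewer than $2^{d-1}-1$ lines, then some $v_P$ makes an angle at least $\phi/2$ with all of them. The neurons that start in this $\cT_P$ give
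\[
\sum_k\dist(w_k(t),\cL)^2\ge c\,m\sin^2(\phi/4)\log^2(2+S(t)).
\]
Dividing by \eqref{eq:upper} proves (iii). \qed

\end{document}
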